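# Profiled Forward Regression with Rough Nuisance Functions: Screening in $O(d_0)$ Steps and the Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study screening in a partially linear model with $d\ge n$ linear predictors, at most $d_0$ of them relevant, and a $q$-dimensional index. The nonparametric component and the sparse unit-norm combinations of the predictors' conditional means have mean-square smoothness $\alpha,\gamma\in[0,1]$, respectively. For fixed smoothness constants, the relevant rate is
$$\rho_n(s)\asymp (s\log d/n)^{1/2}+(s\log d/n^2)^{(\alpha+\gamma)/(2\alpha+2\gamma+q)}.$$
Under design, moment, nondegeneracy and growth conditions, $O(d_0)$ steps of profiled forward regression leave out a signal of norm $O_p\{\rho_n(d_0)\}$. For sub-Gaussian predictors and a stronger sparsity condition, a multiscale version with deletion steps uses neither $\alpha$ nor $\gamma$. Its first $O(d_0)$ variables include all relevant ones once the smallest coefficient exceeds $\rho_n(1)$ by a factor that may diverge arbitrarily slowly. Neither rate can be improved by any method that retains at most $d^{1-\nu}$ variables, for fixed $\nu>0$.

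*Key words and phrases:* Adaptation, forward regression, minimax lower bound, partially linear model, screening consistency.

## 1. Introduction

Consider the partially linear model
$$Y=X^\top\beta+g(U)+\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^d$, $U\in[0,1]^q$, and $\beta$ has at most $d_0$ nonzero entries, the smallest of magnitude $\beta_{\min}$. For $q=1$, Liang, Wang and Tsai (2012) proposed profiled forward regression (PFR), which smooths out $U$ and then applies the forward regression of Wang (2009). Suppose that $\log d=O(n^\xi)$, $d_0=O(n^{\xi_0})$ and $\beta_{\min}\gtrsim n^{-\xi_{\min}}$. Their main theorem states that PFR finds every relevant predictor within $O(n^{\xi_0+4\xi_{\min}})$ steps if $\xi+6\xi_0+12\xi_{\min}<1$. It assumes normal errors, Lipschitz conditional means, bounded $\|\beta\|$, two-sided eigenvalue bounds and $\log d\le n^{3/10}$. Li et al. (2017) extended the method to varying coefficient partially linear models.

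Sharper results are available without the nonparametric component. Zhang (2011a) and Somani et al. (2018) obtained $O(d_0)$ step counts for orthogonal matching pursuit. Kozbur (2017) showed that forward regression attains the error $(d_0\log d/n)^{1/2}$ with $O(d_0)$ variables under a lower sparse eigenvalue condition. Zhang (2011b) showed that deletion steps permit selection at $\beta_{\min}\asymp(\log d/n)^{1/2}$.

For (1.1), Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) recover the linear-model estimation rate when the nuisance functions are smooth enough. The closest work on rough $g$ is Han, Ren and Zhu (2017). For $q=1$ and $\alpha$-Hölder $g$, their pairwise difference lasso has squared error of order $d_0(\log d/n)^\alpha$, with improvements under additional conditions. With one linear predictor, Robins et al. (2008) handled very rough nuisance functions by differencing within tiny cubes that contain two observations. Shen et al. (2020) gave a sharp analysis of close pairs for variance estimation.

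These results do not say how strong a signal must be for screening in (1.1) when the nuisance functions are rough. Nor do they say whether the best threshold can be reached without knowing the smoothness. We answer both questions for mean-square smoothness of order at most one, under the conditions of Section 3.1.

First, PFR with a paired smoother needs $O(d_0)$ steps, and the signal it misses has minimax order. Second, under a sub-Gaussian condition and a stronger growth condition, a multiscale extension screens with $O(d_0)$ variables at the sharp threshold for $\beta_{\min}$. This threshold does not involve $d_0$ when the smoothness constants are fixed, and the procedure selects no bandwidth. Data-driven bandwidth choice was left open by Liang, Wang and Tsai (2012). Third, we obtain the $O(d_0)$ count for their own smoother as well.

For illustration, let $q=1$, let $g$ have bounded variation, and let $X-E(X|U)$ be Gaussian. No smoothness of $E(X|U)$ is then needed. Under our design, moment and eigenvalue conditions, PFR requires only $\xi+\xi_0+2\xi_{\min}<1$. For sub-Gaussian $X$, the multiscale version requires only $\max(\xi+2\xi_{\min},\,\xi+\xi_0,\,2\xi_0)<1$.

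Section 2 describes the algorithms, Section 3 gives their properties and the lower bound, and Section 4 concludes. Proofs are in the Appendix.

## 2. Profiled Forward Regression

### 2.1. Model and notation

We observe $n$ independent copies of $(X,U,Y)$ and assume $d\ge n$ throughout. The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$, and $d_0\ge1$ is an upper bound on its size. Put
$$G(u)=E(X|U=u),\qquad X^*=X-G(U),\qquad \Sigma=\operatorname{var}(X^*).$$
The response vector is $\mathbb Y$ and the design matrix is $\mathbb X$. A set used as a subscript selects coordinates or columns, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2. Profiled responses and predictors

Let $1/h$ be an integer with $h^q\le1/n$, and divide $[0,1]^q$ into cubes of side $h$, called cells. In every cell with at least two observations, pair the two with the smallest indices. The smoothing matrix $S$ replaces both members of a pair by their average and leaves all other observations unchanged. Set $\widehat{\mathbb Y}=(I_n-S)\mathbb Y$ and $\widehat{\mathbb X}=(I_n-S)\mathbb X$. This is the device of Robins et al. (2008), written as a profiling step.

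The expected number of pairs is of order $N=N_h=n^2h^q$. Let $\Delta$ denote a within-pair difference, and put $e=g(U)+\varepsilon$. Stacking $N^{-1/2}\Delta Y$, $N^{-1/2}\Delta X^\top$ and $N^{-1/2}\Delta e$ over the pairs gives
$$\mathbf y=\mathbf D\beta+\mathbf e. \tag{2.1}$$
Let $H_{\mathcal M}$ be the projection onto the span of the columns of $\mathbf D_{\mathcal M}$. Regressing $\widehat{\mathbb Y}$ on $\widehat{\mathbb X}_{\mathcal M}$ leaves the residual sum of squares
$$\mathrm{RSS}(\mathcal M)=(N/2)\|(I-H_{\mathcal M})\mathbf y\|^2 .$$

### 2.3. The algorithms

PFR starts from $\mathcal M^{(0)}=\emptyset$. It forms $\mathcal M^{(k+1)}$ by adding to $\mathcal M^{(k)}$ a variable that reduces RSS the most. We write $\hat\beta^{(k)}$ for the least squares estimator on $\mathcal M^{(k)}$.

*Multiscale PFR* takes as inputs $d_0$, a step count $k$ and a penalty $\kappa$. For each $h\in\{2^{-1},2^{-2},\dots\}$ with $\kappa d_0(d_0+\log d)\le N_h\le n$, it performs Steps (1) and (2).

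**Step (1)** (*Forward regression*). Run PFR for $k$ steps.

**Step (2)** (*Revision*). Starting from $\mathcal M^{(k)}$, repeatedly add a variable that lowers RSS by more than $2\kappa\log d$, or delete one whose removal raises RSS by less than $\kappa\log d$. When neither move is possible, call the model $\widehat{\mathcal M}_h$.

**Step (3)** (*Solution path*). List the members of the sets $\widehat{\mathcal M}_h$, from the smallest $h$ to the largest, skipping repetitions.

Step (2) is a variant of the forward-backward method of Zhang (2011b). It terminates because each move lowers $\mathrm{RSS}(\mathcal M)+1.5\kappa|\mathcal M|\log d$.

## 3. Theoretical Properties

### 3.1. The technical conditions

Fix $q$, $\alpha,\gamma\in[0,1]$ and $B\ge1$. The distribution of the data and the numbers $d$, $d_0$, $R\ge1$ and $L\ge1$ may vary with $n$. Let $K$ be the integer in Theorem 1, which depends only on $B$. Put $m=(K+3)d_0$, and let $\mathcal V$ be the set of unit vectors with at most $m$ nonzero entries. Write $w_h(f)$ for the $L_2[0,1]^q$ distance from $f$ to the functions that are constant on each cell of side $h$.

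**(A1)** (*Design*) The density of $U$ lies between $1/B$ and $B$.

**(A2)** (*Moments*) $E(\varepsilon|X,U)=0$, $E|\varepsilon|^5+E|g(U)|^5\le B$, and $\max_jE\exp(|X_j|/B)\le2$.

**(A3)** (*Nondegeneracy*) $E\min\{(v^\top X^*)^2,R|v^\top X^*|\}\ge1/B$ for all $v\in\mathcal V$.

**(A4)** (*Smoothness*) $w_h(g)\le Bh^\alpha$ and $w_h(v^\top G)\le Lh^\gamma$ for all $v\in\mathcal V$ and all integers $1/h$.

The next condition is needed only for multiscale PFR.

**(A5)** (*Sub-Gaussian predictors*) $E\exp\{(v^\top X)^2/B^2\}\le2$ whenever $v$ is a coordinate vector or a unit vector supported on $\mathcal M_T$.

Condition (A3) is of small-ball type (Lecué and Mendelson (2017)). For large enough $B$, it holds with $R=1$ if $E|v^\top X^*|$ is bounded away from zero. This covers Gaussian $X^*$ with $\lambda_{\min}(\Sigma)$ bounded below, including equicorrelated designs.

More generally, (A2) and $\lambda_{\min}(\Sigma)\ge2/B$ imply (A3) with $R=Cm^{1/2}\log(2m)$. Indeed, $W=v^\top X^*$ satisfies $E\exp\{|W|/(2Bm^{1/2})\}\le2$, so that $EW^2I(|W|>R)\le1/B$ for this $R$.

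In (A4), $\alpha$-Hölder functions have exponent $\alpha$. For $q=1$, functions of bounded variation have exponent $1/2$. Uniformly $\gamma$-Hölder $G_j$ give $L=O(d_0^{1/2})$. For $\gamma=0$, this value of $L$ follows from (A1) and (A2) alone.

### 3.2. The profiling error

The paired smoother does not estimate $G$ consistently, so we control the regression (2.1) directly. Define
$$\delta=\delta_h=(\log d/N_h)^{1/2},\qquad b=b_h=h^\alpha\min(1,Lh^\gamma).$$

**Theorem 1.** *There are $\tau,\Lambda>0$, depending only on $B$, with the following property. Put $K=\lfloor36\Lambda/\tau\rfloor+1$ and assume (A1)–(A4). For every $h$ as in Section 2.2 and every $x>0$, with probability at least $1-C(Rd_0^{1/2}\delta+b^2/x^2)$,*
$$\min_{v\in\mathcal V}\|\mathbf Dv\|^2\ge\tau,\qquad \max_{j\in\mathcal M_T}\|\mathbf D_j\|^2\le\Lambda,\qquad \max_{|\mathcal M|\le m}\|H_{\mathcal M}\mathbf e\|\le Cd_0^{1/2}\delta+x. \tag{3.1}$$
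*Here $C$ depends only on $B$ and $q$.*

The bias $b$ is a product of two approximation errors, and it is not multiplied by $\|\beta\|$.

To balance bias and noise, let $h_n(s)$ be the largest real $h\le n^{-1/q}$ with $b_h\le s^{1/2}\delta_h$. Set $\rho_n(s)=s^{1/2}\delta_{h_n(s)}$. With $t=s\log d/n^2$,
$$\rho_n(s)=\max\Big[\Big(\frac{s\log d}{n}\Big)^{1/2},\ \min\Big\{t^{\frac{\alpha}{2\alpha+q}},\ L^{\frac{q}{2\alpha+2\gamma+q}}\,t^{\frac{\alpha+\gamma}{2\alpha+2\gamma+q}}\Big\}\Big]. \tag{3.2}$$
For bounded $L$ and $t\le1$, this is the rate in the abstract.

### 3.3. Screening consistency

**Theorem 2.** *Assume (A1)–(A4) and $R\rho_n(d_0)\to0$. Run PFR with $h_n(d_0)/2\le h\le h_n(d_0)$ for $k=Kd_0$ steps. Then*
$$\|\beta_{\mathcal M_T\setminus\mathcal M^{(k)}}\|\le\|\hat\beta^{(k)}-\beta\|=O_p\{\rho_n(d_0)\}.$$
*In particular, $P(\mathcal M_T\subset\mathcal M^{(Kd_0)})\to1$ if $\beta_{\min}/\rho_n(d_0)\to\infty$.*

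The number of steps no longer depends on the signal strength. The errors may be heteroscedastic and heavy-tailed, and neither $\|\beta\|$ nor $\lambda_{\max}(\Sigma)$ has to be bounded.

Theorem 2 uses a particular smoother. The step count also improves for the original one.

**Proposition 1.** *Suppose that $\varepsilon$ is centered normal with bounded variance and is independent of $(X,U)$. Let $\lambda_{\min}(\Sigma)$ be bounded below, let $\|\beta\|$ be bounded, and let the $X_j^*$ be uniformly subexponential. Let $S$ be any smoothing matrix determined by the $U_i$ for which all entries of $\widehat{\mathbb X}$ and $\widehat{\mathbb Y}$ are uniformly within $O_p(n^{-1/4})$ of $X^*_{ij}$ and $Y_i-E(Y_i|U_i)$. If, in the notation of Section 1,*
$$\max(\xi+2\xi_0,\ \xi+\xi_0+2\xi_{\min},\ 2\xi_0+4\xi_{\min})<1,$$
*then $P(\mathcal M_T\subset\mathcal M^{(K_1d_0)})\to1$ for a constant $K_1$.*

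The accuracy required of $S$ is that stated in Theorem 1 and Lemma A.1 of Liang, Wang and Tsai (2012). The other assumptions are weaker than theirs. Their factor $n^{4\xi_{\min}}$ can therefore be removed.

### 3.4. Adaptive screening at the sharp threshold

For growing $d_0$, the requirement $\beta_{\min}\gg\rho_n(d_0)$ can be relaxed, and the smoothness need not be known.

**Theorem 3.** *Assume (A1)–(A5) with $R=1$. Run multiscale PFR with $k=Kd_0$ and $\kappa=\kappa_n\to\infty$, and suppose that*
$$\kappa\, d_0(d_0+\log d)\,\rho_n(1)^2=o(\log d). \tag{3.3}$$
*Let $h^*$ be the largest power of $1/2$ not exceeding $h_n(1)$. There is a constant $K_2$, depending only on $B$ and $q$, such that the following statements hold with probability tending to one.*

*(i) $\big|\bigcup_{h\le h^*}\widehat{\mathcal M}_h\big|\le K_2d_0$.*

*(ii) If $\beta_{\min}\ge K_2\kappa^{1/2}\rho_n(1)$, then $\widehat{\mathcal M}_{h^*}=\mathcal M_T$. Hence the first $K_2d_0$ variables on the solution path include every relevant predictor.*

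The path does not use $\alpha$, $\gamma$ or $L$, and $\kappa$ may diverge arbitrarily slowly. Bandwidths larger than $h^*$ may select variables because of bias, but those variables come later on the path. The number of smaller bandwidths can be of order $\log n$. Part (i) shows that together they cost only $O(d_0)$ positions.

### 3.5. Optimality

**Theorem 4.** *Suppose that $B$ exceeds a constant depending on $q$, that $d_0\log d=o(n)$, and that $1\le s\le d_0$. For all $\nu,\epsilon\in(0,1)$ there is $c_0>0$ with the following property. For any data-dependent set $\widehat{\mathcal M}$ with $|\widehat{\mathcal M}|\le d^{1-\nu}$, there are models satisfying (A1)–(A4) with $R=1$, having exactly $s$ nonzero coefficients all equal to $c_0\rho_n(s)/s^{1/2}$, for which*
$$\liminf_{n\to\infty}P\big(|\mathcal M_T\setminus\widehat{\mathcal M}|>s/2\big)\ge1-\epsilon .$$
*In these models $U$ is uniform, $X^*\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$, all independent. When $s=1$, they also satisfy (A5).*

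Taking $s=d_0$ shows that the missed signal in Theorem 2 has minimax order whenever $Kd_0\le d^{1-\nu}$.

Taking $s=1$ shows that $\rho_n(1)$ is the sharp order of the sure screening threshold in the setting of Theorem 3. There $d_0=o(d^{1/2})$, so the size restriction in Theorem 4 is met.

If $L$ is bounded and $\log d\asymp n^\xi$ with $0<\xi<1$, this threshold has the linear-model order $(\log d/n)^{1/2}$ exactly when
$$\alpha+\gamma\ge q(1-\xi)/2 .$$
Thus more candidate predictors make less smoothness necessary for matching the linear model.

## 4. Conclusion

Under the stated conditions, PFR screens in $O(d_0)$ steps with minimax missed signal. Its multiscale extension reaches the sharp signal threshold, up to an arbitrarily slowly diverging factor, without knowledge of the smoothness.

Several limits remain. For growing $d_0$, the threshold $\rho_n(1)$ is proved for the extension and under (3.3), not for plain PFR. The lower bound concerns the mean-square classes in (A4), not their Hölder subclasses. Smoothness above one is not exploited. Finally, using one pair per cell sacrifices constant factors, and we have not studied finite-sample performance.

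## Appendix A. Technical Lemmas

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $q$. Fix $h$ as in Section 2.2, with $\delta\le1$, and assume (A1)–(A4).

For a function $A$ of two observations, let $\mathbb PA=N^{-1}\sum_{\rm pairs}A$. Let $E_I$ denote expectation for two independent observations conditioned to lie in cell $I$, and put $\mu A=h^q\sum_IE_IA$.

The probability $p_I$ of a cell lies in $[h^q/B,Bh^q]$. Under $\mu$, each observation therefore has a density in $[1/B,B]$ relative to its original law. The pair $(U,U')$ has density at most $B^4h^{-q}$ on each $I\times I$. It follows that
$$\mu(\Delta f)^2\le2B^4w_h(f)^2 \tag{A.1}$$
for functions $f$ of $U$. A cell contains a pair with probability at most $(np_I)^2/2$, so $E\mathbb PA\le C\mu A$ for $A\ge0$.

Extend the sample to an infinite independent sequence. For $\ell\in\{n/2,n,2n\}$, define $\mathbb P_\ell$ like $\mathbb P$, but from an initial segment of independent Poisson$(\ell)$ length. The cells then contribute independently. Cell $I$ contains a pair with probability $\pi_I$, where
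$$e^{-2B}(\ell p_I)^2/2\le\pi_I\le(\ell p_I)^2/2 .$$
Hence $\mu_\ell A:=E\mathbb P_\ell A=N^{-1}\sum_I\pi_IE_IA$ satisfies $c\mu\le\mu_\ell\le C\mu$, with constants depending only on $B$.

Appending observations never destroys a pair. So, outside an event of probability $C/n$,
$$\mathbb P_{n/2}A\le\mathbb PA\le\mathbb P_{2n}A\quad\text{for all }A\ge0. \tag{A.2}$$

**Lemma A.1.** *Suppose that $\theta\ge1$ and $\mu|A|^k\le k!\,C^k\theta^{k-2}$ for all $k\ge2$. Then, for $x>0$,*
$$P\big[|\mathbb PA-\mu_nA|>C'\{(x/N)^{1/2}+\theta x/N\}\big]\le6n^{1/2}e^{-x}.$$

**Proof.** By independence of the cells and $\log(1+y)\le y$,
$$\log E\exp\{tN(\mathbb P_nA-\mu_nA)\}\le N\mu_n(e^{tA}-1-tA)\le C''Nt^2\qquad(|t|\le c/\theta).$$
Chernoff's bound gives the assertion for $\mathbb P_n$, with right side $2e^{-x}$. Now condition on the Poisson length being $n$, an event of probability at least $1/(3n^{1/2})$. ∎

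**Lemma A.2.** *Obtain $\mathbf e'$ from $\mathbf e$ by setting to zero the entries with $|\Delta e|>1/\delta$. Put $z=\mu_n(\Delta G\,\Delta g)\in\mathbb R^d$.*

*(i) $P(\|\mathbf e-\mathbf e'\|>\delta)\le C\delta$.*

*(ii) $|v^\top z|\le Ch^\alpha w_h(v^\top G)$ for every $v$.*

*(iii) If $v$ is fixed and $E\exp(|v^\top X|/C)\le2$, then $|v^\top(\mathbf D^\top\mathbf e'-z)|\le C'\delta$ with probability at least $1-6d^{-5/2}$.*

*Parts (i) and (iii) also hold with $e$ replaced by $\varepsilon$ and $z$ by $0$.*

**Proof.** The fifth moment bound gives $E\|\mathbf e-\mathbf e'\|^2\le C\delta^3$, and (i) follows by Markov's inequality. Part (ii) follows from the Cauchy–Schwarz inequality, (A.1) and (A4).

For (iii), put $V=v^\top\Delta X$ and $A=V\Delta e\,I(|\Delta e|\le1/\delta)$. For $k\ge2$,
$$\mu|A|^k\le\delta^{2-k}(\mu V^{2k})^{1/2}\{\mu(\Delta e)^4\}^{1/2}\le k!\,C^k\delta^{2-k}.$$
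Lemma A.1 with $\theta=1/\delta$ and $x=3\log d$ bounds $|\mathbb PA-\mu_nA|$ by $C\delta$. Truncation changes the mean by at most $\delta\,\mu_n\{|V|(\Delta e)^2\}\le C\delta$. Finally, $\mu_n(V\Delta e)=v^\top z$, because $E(\varepsilon|X,U)=0$ and $E(X^*|U)=0$. The same argument applies to $\varepsilon$. ∎

Let $\psi(t)=t^2$ for $|t|\le R$, and $\psi(t)=2R|t|-R^2$ otherwise. This function is convex and $2R$-Lipschitz. It satisfies $\psi(2t)\le4\psi(t)$ and $\min(t^2,R|t|)\le\psi(t)\le t^2$.

**Lemma A.3.** *Let $W_i\in\mathbb R^d$ be independent, with $N^{-1}\sum_iE|W_{ij}|^k\le k!\,C^k$ for all $j$ and all $k\ge2$. If $\log d\le N$, then*
$$E\sup_{v\in\mathcal V}\Big|N^{-1}\sum_i\{\psi(v^\top W_i)-E\psi(v^\top W_i)\}\Big|\le C'R(m\log d/N)^{1/2}.$$

**Proof.** Let $\sigma_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) bound the left side by $8Rm^{1/2}E\|N^{-1}\sum_i\sigma_iW_i\|_\infty$. For $0<t\le1/(2C)$,
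$$\log E\exp\Big(t\sum_i\sigma_iW_{ij}\Big)\le\sum_i\{E\cosh(tW_{ij})-1\}\le2C^2Nt^2.$$
The expected maximum is thus at most $\{\log(2d)+2C^2Nt^2\}/(Nt)$. Take $t=(\log d/N)^{1/2}/(2C)$. ∎

The last lemma is deterministic. Bounds of this type are due to Zhang (2011a) and Kozbur (2017), and the $\ell_1$ recursion in the proof goes back to DeVore and Temlyakov (1996). We give a version that needs no control of the norms of the irrelevant columns.

**Lemma A.4.** *Let $\mathbf y=\mathbf D\beta+\mathbf e$, and let $36\Lambda d_0/\tau<k\le m-d_0$ with $m\le d$. Assume the first two bounds in (3.1), and that $\|H_{\mathcal M}\mathbf e\|\le\eta$ whenever $|\mathcal M|\le m$. Then*
$$\|\hat\beta^{(k)}-\beta\|\le3\eta/\tau^{1/2},\qquad\|(I-H_{\mathcal M^{(k)}})\mathbf y\|^2\le\|\mathbf e\|^2+4\eta^2 .$$

**Proof.** Put $F=\mathcal M^{(k)}\cup\mathcal M_T$ and $T_t=\mathcal M_T\setminus\mathcal M^{(t)}$. For $t\le k$, define
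$$r_t=(H_F-H_{\mathcal M^{(t)}})\mathbf y=\mathbf D(\beta-\hat\beta^{(t)})+H_F\mathbf e .$$
The norms $\|r_t\|$ are nonincreasing, and $\|(I-H_{\mathcal M^{(t)}})\mathbf y\|^2=\|(I-H_F)\mathbf e\|^2+\|r_t\|^2$. Both conclusions follow once we show $\|r_k\|\le2\eta$.

Suppose instead that $\|r_k\|>2\eta$. Then, for $t\le k$,
$$\|\beta_{T_t}\|^2\le\|\beta-\hat\beta^{(t)}\|^2\le u_t:=9\|r_t\|^2/(4\tau).$$
Since $r_t$ is orthogonal to the selected columns,
$$\|r_t\|^2=\sum_{j\in T_t}\beta_j\mathbf D_j^\top r_t+r_t^\top H_F\mathbf e\le\|\beta_{T_t}\|_1\max_{j\in T_t}|\mathbf D_j^\top r_t|+\|r_t\|^2/2.$$
In particular $T_t\neq\emptyset$. Adding $j\in T_t$ lowers the squared residual norm by at least $(\mathbf D_j^\top r_t)^2/\Lambda$, and the greedy choice does at least as well. Hence, for $t<k$,
$$u_t-u_{t+1}\ge\frac{\tau}{9\Lambda}\,\frac{u_t^2}{\|\beta_{T_t}\|_1^2}.$$

Let $f$ be the nonincreasing step function on $(0,\infty)$ that takes the value $1/|\beta_j|$ on an interval of length $\beta_j^2$ for each $j\in\mathcal M_T$, and is zero afterwards. Put $\Phi(u)=\int_0^uf$. Then $\int f^2\le d_0$ and $\|\beta_{T_t}\|_1\le\Phi(\|\beta_{T_t}\|^2)\le\Phi(u_t)$. As $\Phi(u)/u$ is nonincreasing,
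$$\int_{u_{t+1}}^{u_t}\{\Phi(u)/u\}^2\,du\ge\tau/(9\Lambda).$$
Sum over $t<k$ and use Hardy's inequality, $\int_0^\infty\{\Phi(u)/u\}^2du\le4\int f^2$. This gives $k\tau/(9\Lambda)\le4d_0$, a contradiction. ∎

## Appendix B. Proofs of the Theorems

**Proof of Theorem 1.** We may assume $Rd_0^{1/2}\delta\le1$, since otherwise the claim is trivial. Note also that $1/n\le\delta$.

*Lower eigenvalue.* Fix $v\in\mathcal V$ and condition on the indices $(U,U')$ of a pair. Put $a=v^\top\Delta G$. Two applications of Jensen's inequality give, for conditional expectations,
$$E\psi(v^\top\Delta X)\ge E\psi(v^\top X^*+a)\ge\psi(a).$$
Since $\psi(t)\le2\psi(t+a)+2\psi(a)$, we obtain
$$\mu\psi(v^\top\Delta X)\ge\mu\psi(v^\top X^*)/4\ge1/(4B^2).$$
Thus, for some $\tau$ depending only on $B$,
$$\mu_\ell\,\psi(v^\top\Delta X)\ge2\tau\qquad(v\in\mathcal V,\ \ell\in\{n/2,n\}). \tag{B.1}$$

Apply Lemma A.3 to the Poisson$(n/2)$ sample. For each cell, take $W_I=\Delta X$ if it contains a pair and $W_I=0$ otherwise. By Markov's inequality and (A.2), $\|\mathbf Dv\|^2\ge\mathbb P\psi(v^\top\Delta X)\ge\tau$ for all $v\in\mathcal V$, except with probability $CRd_0^{1/2}\delta$.

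*Relevant columns.* The mean of $\mathbb P_{2n}(\Delta X_j)^2$ is at most some $\Lambda-1$ depending only on $B$, and its variance is at most $C/N$. Chebyshev's inequality and (A.2) give the second bound in (3.1), except with probability $Cd_0/N+C/n$. Neither $\tau$ nor $\Lambda$ depends on $m$, so the definition of $K$ is not circular.

*Projected error.* First let $Lh^\gamma\le1$. Apply Lemma A.2(iii) to the $d$ coordinate vectors. By Lemma A.2(ii), $\|z_{\mathcal M}\|\le Cb$ for $|\mathcal M|\le m$. Except with further probability $C\delta$, all such $\mathcal M$ satisfy
$$\|H_{\mathcal M}\mathbf e\|\le\tau^{-1/2}\|\mathbf D_{\mathcal M}^\top\mathbf e'\|+\|\mathbf e-\mathbf e'\|\le Cd_0^{1/2}\delta+Cb .$$
This suffices when $x\ge Cb$. For smaller $x$, the probability bound is trivial after enlarging its constant.

Now let $Lh^\gamma>1$, so that $b=h^\alpha$. The same argument bounds the projection of the $\varepsilon$ part of $\mathbf e$ by $Cd_0^{1/2}\delta$. By (A.1), the $g$ part has expected squared norm at most $Cb^2$. Its norm therefore exceeds $x$ with probability at most $Cb^2/x^2$. ∎

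**Proof of Theorem 2.** For the chosen $h$, we have $d_0^{1/2}\delta\le2^{q/2}\rho_n(d_0)$ and $b\le\rho_n(d_0)$. Apply Theorem 1 with $x=t\rho_n(d_0)$, and then Lemma A.4. With probability at least $1-C/t^2-o(1)$,
$$\|\hat\beta^{(k)}-\beta\|\le C(1+t)\rho_n(d_0).$$
The estimator vanishes outside $\mathcal M^{(k)}$. So this also bounds the missed signal, which is at least $\beta_{\min}$ if any relevant variable is missed. ∎

**Proof of Proposition 1.** Here constants depend on those in the proposition. Take $\mathbf D=n^{-1/2}\widehat{\mathbb X}$, $\mathbf y=n^{-1/2}\widehat{\mathbb Y}$ and $m=(K_1+1)d_0$. Let $\mathbb X^*$ have rows $X_i^{*\top}$.

As in Section 3.1, $E\psi(v^\top X^*)$ is bounded below on $\mathcal V$ when $R=Cm^{1/2}\log(2m)$. Since $\xi+2\xi_0<1$, Lemma A.3 with $W_i=X_i^*$ and $N=n$ gives the first bound in (3.1) for $n^{-1/2}\mathbb X^*$, with probability tending to one. Chebyshev's inequality gives the second. The constants do not depend on $K_1$. Both bounds pass to $\mathbf D$, because
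$$\sup_{v\in\mathcal V}\|(\mathbf D-n^{-1/2}\mathbb X^*)v\|=O_p(m^{1/2}n^{-1/4})=o_p(1).$$

The vector $\mathbf e=\mathbf y-\mathbf D\beta$ differs from $n^{-1/2}(\varepsilon_1,\dots,\varepsilon_n)^\top$ by a vector of norm $(1+\|\beta\|_1)O_p(n^{-1/4})$. The errors are independent of $\mathbf D$. A chi-square tail bound over the at most $d^m$ sets of size $m$ therefore gives
$$\max_{|\mathcal M|\le m}\|H_{\mathcal M}\mathbf e\|=O_p\{(d_0\log d/n)^{1/2}+d_0^{1/2}n^{-1/4}\}=o_p(n^{-\xi_{\min}}).$$
Choose $K_1>36\Lambda/\tau$ and apply Lemma A.4. ∎

**Proof of Theorem 3.** We have $N_{h^*}\ge2^{-q}\log d/\rho_n(1)^2$. By (3.3), $h^*$ is therefore among the bandwidths used when $n$ is large. We consider only bandwidths $h\le h^*$ that the algorithm uses. There are $O(\log n)$ of them. Put $\lambda=\lambda_h=(2\kappa)^{1/2}\delta_h$.

*Step 1: bounds at all scales.* The numbers $d_0^{1/2}\delta_h$ form a geometric sequence bounded by $\kappa^{-1/2}$. Also $b_h/\delta_h\le(h/h^*)^{q/2}$. Apply Theorem 1 with $x=\kappa^{1/4}\delta_h$. The failure probabilities sum to $O(\kappa^{-1/2})$. So we may assume (3.1) at every scale, with third bound
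$$\eta=C\kappa^{1/4}d_0^{1/2}\delta .$$

Let $\widehat\Gamma=\mathbf D^\top\mathbf D$ and $\Gamma=\mu_n(\Delta X\Delta X^\top)$. Write $\widehat\Gamma_F$ and $\Gamma_F$ for principal submatrices. Let $F\subset\mathcal M_T\cup\{j\}$ for some $j$. By (A5), $v^\top X$ is uniformly sub-Gaussian for unit $v$ supported on $F$. With (B.1), this gives $2\tau I\preceq\Gamma_F\preceq CI$.

For each $j$, take a $1/4$-net of size at most $9^{d_0+1}$ of the unit sphere on $\mathcal M_T\cup\{j\}$. Apply Lemma A.1 to $(v^\top\Delta X)^2$ on this net, with $\theta=1$ and $x=(d_0+1)\log9+3\log d$. With probability tending to one, for all such $F$ and all scales,
$$\|\widehat\Gamma_F-\Gamma_F\|\le C\{(d_0+\log d)/N\}^{1/2}\le C(\kappa d_0)^{-1/2},\qquad\|\widehat\Gamma_F\|\le\bar\Lambda, \tag{B.2}$$
where $\bar\Lambda$ depends only on $B$ and $q$.

*Step 2: an oracle fit.* Put $C_2=8(2\bar\Lambda)^{1/2}/\tau$. Define the nonrandom set $T=T_h=\{j:|\beta_j|>C_2\lambda\}$.

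For any $j$, let $F=T\cup\{j\}$ and $\hat u=\widehat\Gamma_F^{-1}\mathbf D_F^\top\mathbf e$. Let $\omega$ be the column of $\Gamma_F^{-1}$ corresponding to $j$, extended by zeros. Then $\|\omega\|\le C$, $\|\hat u\|\le\eta/\tau^{1/2}$, and
$$\hat u_j=\omega^\top\mathbf D^\top\mathbf e+\omega_F^\top(\Gamma_F-\widehat\Gamma_F)\hat u .$$
By (B.2), the last term is at most $C\kappa^{-1/4}\delta$ in absolute value.

For the first term, (A4) and (A5) give $w_h(\omega^\top G)\le C\min(1,Lh^\gamma)$. Hence $|\omega^\top z|\le Cb\le C\delta$ by Lemma A.2(ii). Parts (i) and (iii) of that lemma, together with $\|\mathbf D\omega\|\le C$, give $|\omega^\top\mathbf D^\top\mathbf e|\le C\delta$. The failure probabilities, summed over $j$ and the scales, tend to zero. Thus $|\hat u_j|\le C\delta$ throughout.

Let $\tilde\beta$ be the least squares fit of $\mathbf D_T\beta_T+\mathbf e$ on $T$, extended by zeros. Its residual is $r^o=(I-H_T)\mathbf e$. For $j\in T$ we have $\tilde\beta_j-\beta_j=\hat u_j$. For $j\notin T$ we have $\mathbf D_j^\top r^o=\|(I-H_T)\mathbf D_j\|^2\hat u_j$. Consequently, for large $n$,
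$$\min_{j\in T}|\tilde\beta_j|\ge C_2\lambda/2,\qquad\|\mathbf D^\top r^o\|_\infty\le C\delta. \tag{B.3}$$

*Step 3: the revised models stay small.* Every revision move lowers
$$W(\mathcal M)=\|(I-H_{\mathcal M})\mathbf y\|^2+1.5\lambda^2|\mathcal M|.$$
By Lemma A.4, initially $W\le\|\mathbf e\|^2+4\eta^2+1.5\lambda^2k$. Whenever $|\mathcal M\cup\mathcal M_T|\le m$,
$$W(\mathcal M)\ge\|\mathbf e\|^2-\eta^2+1.5\lambda^2|\mathcal M|.$$
For large $n$, $5\eta^2\le\lambda^2d_0$. A move changes the size by one, and $k+2d_0+1\le m$. By induction, every model visited has size at most $k+d_0$.

*Step 4: false selections.* This step follows the comparison argument of Zhang (2011b). Let $\mathcal M=\widehat{\mathcal M}_h$, with fit $\hat\beta$ and residual $r$. Since no addition or deletion is possible,
$$\|\mathbf D^\top r\|_\infty\le(2\bar\Lambda)^{1/2}\lambda,\qquad\min_{j\in\mathcal M}|\hat\beta_j|\ge\lambda/\bar\Lambda^{1/2}. \tag{B.4}$$
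The second bound holds because deleting $j$ raises the squared residual norm by at most $\hat\beta_j^2\|\mathbf D_j\|^2$.

Put $u=\hat\beta-\tilde\beta$ and $y_0=\mathbf D_{\mathcal M_T\setminus T}\beta_{\mathcal M_T\setminus T}$. Then $\mathbf Du=r^o-r+y_0$. Now $r^o$ is orthogonal to $\mathbf D_T$, and $r$ is orthogonal to $\mathbf D_{\mathcal M}$. Hence
$$\|\mathbf Du\|^2\le C\delta\sum_{j\in\mathcal M\setminus T}|u_j|+(2\bar\Lambda)^{1/2}\lambda\sum_{j\in T\setminus\mathcal M}|u_j|+\|y_0\|\,\|\mathbf Du\|.$$

In the first sum, $|u_j|\ge\lambda/\bar\Lambda^{1/2}$ by (B.4). In the second, $|u_j|\ge C_2\lambda/2$ by (B.3). The first two terms therefore total at most $(C\kappa^{-1/2}+\tau/4)\|u\|^2$. For large $n$ this is at most $\|\mathbf Du\|^2/2$. It follows that $\|\mathbf Du\|\le2\|y_0\|$, and by (B.2),
$$|\widehat{\mathcal M}_h\,\triangle\,T_h|\le C\lambda_h^{-2}\|u\|^2\le C\sum_{j\in\mathcal M_T}\frac{\beta_j^2}{\lambda_h^2}\,I(|\beta_j|\le C_2\lambda_h). \tag{B.5}$$

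The $\lambda_h$ form a geometric sequence. Each $j$ therefore contributes at most a constant to the sum of (B.5) over all scales. Since $T_h\subset\mathcal M_T$, this proves (i).

Finally, $\lambda_{h^*}\le2^{q/2}(2\kappa)^{1/2}\rho_n(1)$. If $K_2$ is large enough, the signal condition in (ii) gives $T_{h^*}=\mathcal M_T$, and the right side of (B.5) vanishes at $h^*$. This proves (ii). ∎

**Proof of Theorem 4.** Put $h=h_n(s)$ and $r=c_0\rho_n(s)$, so that $r^2n^2h^q=c_0^2s\log d$. Draw $T$ uniformly from the subsets of size $s$. Set $\beta_j=r/s^{1/2}$ on $T$ and $\beta_j=0$ elsewhere. Let $U$, $X^*$ and $\varepsilon$ be as in the statement.

We construct a mixture $P_T$ of models with coefficient vector $\beta$, which puts mass $1-o(1)$ on models satisfying the conditions. We also construct a law $\tilde P_T$ within total variation $o(1)$ of $P_T$, and a law $Q$ not depending on $T$, such that
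$$\mathrm{KL}(\tilde P_T\|Q)\le4^qc_0^2s\log d. \tag{B.6}$$

If $h=n^{-1/q}$, take $G=0$, $g=0$ and $\tilde P_T=P_T$, and let $Q$ be the law with $\beta=0$. The divergence is $nr^2/2$, so (B.6) holds. From now on suppose $h<n^{-1/q}$, in which case $r=c_0b_h$.

*Step 1: the prior.* As in Robins et al. (2009) and Shen et al. (2020), we use random local perturbations that only close observations can reveal. Let $\varphi(x)=\cos(\pi x/2)I(|x|\le1)$, and define
$$\varphi_l(u)=\prod_{i=1}^q\varphi(u_i/h-l_i),\qquad l\in\{0,\dots,\lceil1/h\rceil\}^q .$$
Then $\sum_l\varphi_l^2=1$ on $[0,1]^q$. The number $J$ of these functions satisfies $h^{-q}\le J\le(3/h)^q$.

Let $\zeta$ be a $J\times d$ matrix of independent standard normal variables, and put $Z_j=\sum_l\zeta_{lj}\varphi_l$. Each field $Z_j$ has unit variance. Its values at $u$ and $u'$ are independent when $\|u-u'\|_\infty\ge2h$. By Chebyshev's inequality, the event
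$$\mathcal G_j=\Big\{\int\exp(Z_j^2/8)\le2\Big\}$$
fails with probability at most $Ch^q\le C/n$.

Under the prior $\Pi_T$, condition $Z_j$ on $\mathcal G_j$ for $j\notin T$, and leave the other fields Gaussian. With $a=c_1\min(1,Lh^\gamma)$ for a small $c_1\le1$, set
$$G=aZ,\qquad g=-(a+a^{-1})\beta^\top Z .$$
Let $P_T$ be the resulting mixture law of the sample.

*Step 2: the conditions hold.* With $\Pi_T$-probability $1-O(s/n)$, all the events $\mathcal G_j$ hold. So does the corresponding event for $\beta^\top Z/r$, which is a Gaussian field of the same law. Note that $r/a=(c_0/c_1)h^\alpha$. For $c_0\le c_1$ and $B$ large, these events imply (A2) and the sub-Gaussian bound for each coordinate of $X$. The latter is (A5) when $s=1$. Conditions (A1) and (A3) are immediate.

For $|F|=m$, the law of $\zeta_F$ under $\Pi_T$ has density at most $(1-C/n)^{-m}\le2$ relative to the Gaussian law. We use the Gaussian matrix bound
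$$P(\|\zeta_F\|>J^{1/2}+m^{1/2}+x)\le e^{-x^2/2}$$
with $x=2(m\log d)^{1/2}$, and take a union over $F$. Since $m\log d=o(J)$, we obtain $\sup_{v\in\mathcal V}\|\zeta v\|\le Ch^{-q/2}$ with probability tending to one.

The supports of the $\varphi_l$ have bounded overlap. Hence $\|v^\top Z\|_{L_2}\le C$ and $\|\nabla(v^\top Z)\|_{L_2}\le C/h$ for all $v\in\mathcal V$. The Poincaré inequality on cubes gives, for all integers $1/h'$,
$$w_{h'}(v^\top Z)\le C\min(1,h'/h).$$
The right side is at most both $C(h'/h)^\gamma$ and $C(h'/h)^\alpha$. So (A4) holds if $c_1$ and then $c_0/c_1$ are small enough.

*Step 3: the information bound.* Condition on $U_1,\dots,U_n$, and let $\Omega_{ii'}=\sum_l\varphi_l(U_i)\varphi_l(U_{i'})$. Under $P_T$,
$$Y_i=\beta^\top X_i^*-a^{-1}\beta^\top Z(U_i)+\varepsilon_i .$$
Thus $(\mathbb X_T,\mathbb Y)$ is centered Gaussian and independent of the other columns. The columns $\mathbb X_j$, $j\in T$, are independent, and
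$$\operatorname{var}(\mathbb X_j)=I+a^2\Omega,\qquad\operatorname{cov}(\mathbb X_j,\mathbb Y)=\beta_j(I-\Omega),\qquad V_0:=\operatorname{var}(\mathbb Y)=(1+r^2)I+(r/a)^2\Omega .$$
The matrix $V_1=\operatorname{var}(\mathbb Y|\mathbb X)$ satisfies $V_1\succeq I$ and
$$V_0-V_1=r^2(I-\Omega)(I+a^2\Omega)^{-1}(I-\Omega).$$
The mutual information between $\mathbb X$ and $\mathbb Y$, given the $U_i$, is therefore
$$\tfrac12\log\det(V_0V_1^{-1})\le\tfrac12\operatorname{tr}(V_0-V_1)\le\tfrac12r^2\sum_{i\ne i'}\Omega_{ii'}^2 .$$
The last sum has expectation at most $n^2(4h)^q$.

Let $P^0$ be the law of $(\mathbb X,U_1,\dots,U_n)$ when every field $Z_j$ is conditioned on $\mathcal G_j$. This law does not depend on $T$. It is within total variation $Cs/n$ of the corresponding marginal of $P_T$, and has density at most $2$ relative to that marginal.

Form $\tilde P_T$ from $P^0$ and the conditional law of $\mathbb Y$ under $P_T$. Form $Q$ from $P^0$ and the conditional law $N(0,V_0)$. Then $\tilde P_T$ is within total variation $Cs/n$ of $P_T$. Moreover, $\mathrm{KL}(\tilde P_T\|Q)$ is at most twice the expected mutual information above. This proves (B.6).

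*Step 4: conclusion.* Let $\mathcal A=\{|T\cap\widehat{\mathcal M}|\ge s/2\}$. Under $Q$, the data are independent of $T$, so $\mathcal A$ has probability at most $2^sd^{-\nu s/2}$.

For any two laws, data processing gives $P(\mathcal A)\log\{1/Q(\mathcal A)\}\le\mathrm{KL}(P\|Q)+\log2$. Apply this to the joint laws of $T$ and the data. By (B.6), the average over $T$ of $\tilde P_T(\mathcal A)$ is at most
$$\frac{4^qc_0^2s\log d+\log2}{s(\nu\log d/2-\log2)}=\frac{2\cdot4^qc_0^2}{\nu}+o(1).$$
Choose $c_0$ so that the leading term is at most $\epsilon$. Replacing $\tilde P_T$ by $P_T$, and discarding the models that violate the conditions, changes the average by $o(1)$. Some admissible model therefore gives $\mathcal A$ probability at most $\epsilon+o(1)$. ∎
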